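# The Minimal Model Size in Conditional Quantile Correlation Learning for Ultrahigh Dimensional Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

In this paper we determine how many inactive covariates a screening method must keep in order to keep every covariate of a given signal strength. Theorems 2.1-2.2 give the answer for conditional quantile correlation, up to logarithmic factors. Theorem 3.1 treats the active set of a quantile varying coefficient model without any marginal signal condition, and Theorem 4.1 treats censored responses. The proofs are in the Appendix.

## S1 Background and Main Findings

Screening (Fan and Lv, 2008) reduces $p$ covariates to a list, often of length $n/\log n$, which is then passed to a selection method. Fan, Ma and Dai (2014) and Liu, Li and Wu (2014) developed it for varying coefficient models, and He, Wang and Hong (2013) and Ma, Li and Tsai (2017) for quantiles. Xia, Li and Fu (2019), our starting point, joined the two lines through the conditional quantile correlation (CQC). Their uniform error bound is informative for correlations well above $(\log p/n)^{1/4}$.

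These papers give sufficient conditions. They do not say how long the list has to be, or whether a long list can capture weaker signals than exact selection can. In sparse Gaussian additive models, relaxing exact recovery to almost full recovery changes only the constant in the threshold (Butucea and Stepanova, 2017). Zhu (2026) gives a list-size lower bound in a continuous-time mean regression.

For quantiles we find that the length of the list changes the exponent of $n$. Let the coefficient functions have smoothness $\gamma$, and put
$$a_n=\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+1)},\qquad r_n=\max\Big\{\Big(\frac{\sqrt{\log p}}{n}\Big)^{2\gamma/(4\gamma+1)},\ \sqrt{\frac{\log p}{n}}\Big\}.$$
Here $a_n$ is the estimation rate and $r_n$ is the sparse testing rate of Gaussian models (see Kotekal and Gao, 2023). Suppose the error density is $\alpha$-Hölder and we adjust for $d$ covariates, counting the intercept. For a design with bounded spectrum, the weakest signal that can be retained with $k$ false positives is, up to logarithms,
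$$r_n+a_n^{1+\alpha}(k+1)^{-\min\{1/2,\ (1+\alpha)/d\}}.$$

The case $\alpha=0$ only bounds the density above and below, as in condition (C3) of He, Wang and Hong (2013). There, selection is as hard as estimation, while screening reaches the testing rate. To our knowledge this polynomial dependence on $k$, with its change of regime at $d=2(1+\alpha)$, is new.

Several tools are borrowed. The pilot estimator follows Chaudhuri (1991). The score correction is related to the orthogonal scores of Belloni, Chernozhukov and Kato (2019). Maximizing over a confidence set for a nuisance parameter goes back to Berger and Boos (1994). The lower bound uses moment matching as in Lepski, Nemirovski and Spokoiny (1999).

## S2 Screening by Conditional Quantile Correlation

We observe $n$ independent copies of $(X,W,T,Y)$, with $X\in\mathbb R^p$ and $T\in[0,1]$. The vector $W=(1,W_2,\dots,W_d)'$ contains the covariates already in the model, as in Barut, Fan and Verhasselt (2016). Write $\psi(y)=\tau-1\{y\le0\}$, and let $\theta$ solve $\mathbb E\{W\psi(Y-W'\theta(T))\mid T\}=0$. Define
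$$c_j(t)=\mathbb E\{X_j\psi(Y-W'\theta(T))\mid T=t\},\qquad u_j=\|c_j\|,$$
where $\|\cdot\|$ is the norm of $L^2[0,1]$.

For $d=1$, $c_j$ is the conditional covariance of $X_j$ and $1\{Y>Q_\tau(Y\mid T)\}$. Standardizing it changes only constants if the conditional variances are bounded below. Xia, Li and Fu (2019) use the unconditional quantile in this indicator. We use the conditional one, so that every $u_j$ vanishes when $Q_\tau(Y\mid X,W,T)=W'\theta(T)$.

Throughout, $\tau\in(0,1)$, $\gamma\ge1$, $\alpha\in[0,1]$, $M\ge1$ and $d$ are fixed, $p\ge n$, $\log p=o(n)$, and $n$ is large. Constants $c,C$ depend only on the fixed quantities. Let $\mathcal H$ be the ball of radius $M$ in the Hölder space of order $\gamma$ on $[0,1]$, with $\gamma=1$ meaning Lipschitz.

- **(C1)** $T$ has a density $f_T\in[1/M,M]$. Also $|W_i|\le1$, $\lambda_{\min}\mathbb E(WW'\mid T)\ge1/M$ and $\mathbb E\{\exp(X_j^2/M^2)\mid T\}\le2$.
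- **(C2)** $X_j=\mu_j(T)'W+\tilde X_j$, where the entries of $\mu_j$ are bounded by $M$ and $M$-Lipschitz, and $\lambda_{\max}\mathbb E(\tilde X\tilde X'\mid T)\le\Lambda$. The number $\Lambda\ge1$ may grow with $n$.
- **(C3)** The entries of $\theta$ and all the $c_j$ belong to $\mathcal H$.
- **(C4)** $Y$ has a conditional density $f(y\mid X,W,T)\le M$. Within distance $1/M$ of $W'\theta(T)$, it is $\alpha$-Hölder in $y$ with constant $M$, and $f(y\mid W,T)\ge1/M$.

No sparsity, moment of $Y$, or smoothness of the density in $(X,W,T)$ is assumed.

Call a set of indices *$(\rho,k)$-successful* if it contains every $j$ with $u_j\ge\rho$ and at most $k$ indices with $u_j=0$. Let $\rho_n(k)$ be the infimum of those $\rho$ for which some procedure is $(\rho,k)$-successful with probability at least $3/4$ under every law satisfying (C1)-(C4).

**The procedure.** Let $J,L,N$ be the smallest powers of two not less than $a_n^{-1/\gamma}$, $r_n^{-1/\gamma}$ and $a_n^{-1/\gamma-1/2}$, respectively. Divide $[0,1]$ into $J$ equal *cells*, and also into $N$ equal *bins* $I_1,\dots,I_N$. A sequence indexed by the bins is identified with a step function. Let $\mathbf B(t)$ be an orthonormal basis of the piecewise polynomials of degree less than $\gamma$ on $L$ equal intervals, and let $\Pi$ be the projection onto their span. Split the sample into four blocks of sizes proportional to $n$.

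*Step 1.* On each cell, use block 1 to minimize the check loss of $Y-W'\vartheta(T)$ over polynomials $\vartheta$ of degree less than $\gamma$ with entries bounded by $2M$. Call the result $\hat\theta$, and put $e=Y-W'\hat\theta(T)$.

*Step 2.* Let $h=C_0a_n$ for a large constant $C_0$. For a variable $\xi$ and $\eta\in[-h,h]^d$, put
$$G_l(\xi;\eta)=N\,\mathbb E\big[\xi\,1\{T\in I_l\}\,(1\{e\le W'\eta\}-1\{e\le0\})\big],$$
and let $\hat G_l$ be its empirical version in block 2. Compute
$$\hat B_{jl}=\min_{|m|\le C_0}\ \sup_\eta|\hat G_l(X_j-m'W;\eta)|,$$
with minimizer $\hat m_{jl}$. Put $V_j=(X_j-\hat m_{jl}'W)\psi(e)$ for $T\in I_l$.

*Step 3.* For a variable $V$, let $\mathbf v_1,\mathbf v_2$ be the averages of $V\mathbf B(T)$ in blocks 3 and 4. For $\vartheta$ in the range of $\Pi$, put
$$\mathcal N(V;\vartheta)=\langle\vartheta+\mathbf B'\mathbf v_1,\ \vartheta+\mathbf B'\mathbf v_2\rangle_+^{1/2},\qquad \mathcal N(V)=\mathcal N(V;0).$$
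The screening utility is
$$\hat u_j=\mathcal N(V_j)+\|\hat B_j\|.$$

The second term measures how much of the correlation of $X_j$ could have been hidden by the error in $\hat\theta$. The utility does not depend on $\alpha$, $\Lambda$ or $k$. Its cost is linear in $p$ and polynomial in $n$.

For $K\ge1$ let
$$\nu=\min\{1/2,(1+\alpha)/d\},\qquad b_n(K)=a_n^{1+\alpha}K^{-\nu},$$
with an extra factor $1+\log K$ in $b_n(K)$ if $d=2(1+\alpha)$.

**Theorem 2.1.** *Under (C1)-(C4), the following hold with probability at least $1-C/n$.*

*(i) For all $j$, $\hat u_j\ge u_j/M-Cr_n$.*

*(ii) For every integer $k\ge0$, with $K=1+k/\Lambda$, all but at most $k$ indices satisfy $\hat u_j\le Mu_j+C\{r_n+b_n(K)\}$.*

*Consequently, thresholding $\hat u_j$ gives $\rho_n(k)\le C\{r_n+b_n(K)\}$.*

**Theorem 2.2.** *Fix $\epsilon\in(0,1)$ and let $M\ge M_0(\tau,d)$. If $k+\Lambda\le p^{1-\epsilon}$ and $K=1+k/\Lambda$, then*
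$$\rho_n(k)\ge c\big\{r_n+(a_n/\log n)^{1+\alpha}K^{-\nu}\big\}.$$

Suppose $\rho\ge Cr_n$ lies polynomially below $a_n^{1+\alpha}$, and $p$ is large enough. Then the least possible number of false positives is, up to logarithms,
$$\Lambda\,(a_n^{1+\alpha}/\rho)^{\max\{2,\ d/(1+\alpha)\}}.$$
No second-stage method applied to the same data can remove them. If $\alpha>1/(4\gamma+1)$, then $a_n^{1+\alpha}=o(r_n)$, and screening and selection have thresholds of the same order.

**Example 1.** Take $\gamma=1$, $\alpha=0$, $\Lambda=O(1)$, and $p$ a large power of $n$, and ignore logarithms. Selection needs signal $n^{-1/3}$. Screening succeeds at signal $n^{-2/5}$, where $n^{\max(2,d)/15}$ false positives are necessary and sufficient. For $d>15$, the customary length $n/\log n$ is too short at that signal.

## S3 The Active Set of a Varying Coefficient Model

Now let $X=(X_0,X_1,\dots,X_p)'$ with $X_0=1$, and suppose
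$$Q_\tau(Y\mid X,T)=X'\beta(T),\qquad \mathcal M_*=\{j\ge1:\beta_j\ne0\}.$$

- **(D1)** $f_T$ and the eigenvalues of $\mathbb E(XX'\mid T)$ lie in $[1/M,M]$, and $|X_j|\le1$.
- **(D2)** Every $\beta_j$ belongs to $\mathcal H$, and $|\mathcal M_*|\le s$ for a fixed $s\ge1$.
- **(D3)** $Y$ has a conditional density $f(y\mid X,T)\le M$. Within distance $1/M$ of $X'\beta(T)$, it is at least $1/M$ and is $\alpha$-Hölder in $y$ with constant $M$.

Active covariates may be marginally uncorrelated with the response. Define $\rho_n^*(k)$ like $\rho_n(k)$, with $\|\beta_j\|$ in place of $u_j$ and (D1)-(D3) in place of (C1)-(C4).

**Theorem 3.1.** *Take $d=s$ in the definitions of $\nu$ and $b_n$.*

*(i) If $M\ge M_0(\tau,s)$ and $k+1\le p^{1-\epsilon}$, then $\rho_n^*(k)\ge c\{r_n+(a_n/\log n)^{1+\alpha}(k+1)^{-\nu}\}$.*

*(ii) For every $k$, $\rho_n^*(k)\le C\{r_n+b_n(k+1)+a_n^{1+3\alpha/2}\}$.*

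*(iii) If $\alpha=0$, then also $\rho_n^*(k)\le C\{r_n+b_n((k+1)^{1/s})\}$.*

The last term in (ii) is absorbed for all $k$ if $3\alpha/2>1/(4\gamma+1)$. For any $\alpha$, it is absorbed if $k+1\le a_n^{-\alpha/(2\nu)}$. In these ranges the law of Section S2 holds for the true active set, with the sparsity $s$ in the role of $d$. Outside them the bounds need not match, and we leave the exact exponent open. For $\alpha=0$, part (iii) still gives a polynomial gain from a longer list, and it matches (i) up to logarithms when $s=1$.

## S4 Censored Responses

**Theorem 4.1.** *Suppose we observe $\min(Y,Z)$ and $1\{Y\le Z\}$ instead of $Y$. Let $Z$ have an unknown continuous law and be independent of all other variables. Suppose a known $y_0$ almost surely exceeds $W'\theta(T)$, respectively $X'\beta(T)$, by more than $1/M$, and that $P(Y>y_0)\ge1/M$ and $P(Z>y_0)\ge1/M$. Then the upper bounds on $\rho_n(k)$ and $\rho_n^*(k)$ remain valid.*

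Such data can be simulated from complete data, so censoring cannot make the hard instances easier.

## Appendix: proofs

We first fix notation. Expectations treat earlier blocks of data as fixed, and each block has size of order $n$. The Euclidean norm is $|\cdot|$, and $F$ is the conditional distribution function of $Y$ given all covariates and $T$. For a variable $V$, put $g_V(t)=f_T(t)\mathbb E(V\mid T=t)$. A bar denotes averaging over each bin. For a cell $\mathcal J$, put $\|\phi\|_{\mathcal J}^2=J\int_{\mathcal J}|\phi|^2$.

The lemmas cover two settings.

- *Setting D.* Conditions (D1)-(D3) hold, $S\ni0$ is a fixed set of bounded size, $W=X_S$ and $d=|S|$. Put $U=\mathcal M_*\setminus S$, $x_S=\|\beta_U\|$, $g=g_{X\psi(e)}$ and $\delta=\beta-\hat\theta$, with $\hat\theta$ padded by zeros.
- *Setting C.* Conditions (C1)-(C4) hold, $g=g_S=g_{W\psi(e)}$, $\delta=\delta_S=\theta-\hat\theta$ and $\beta_U=0$.

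In both, $\sigma$ is the step function equal to $a_n+\|\beta_U\|_{\mathcal J}$ on the cell $\mathcal J$. Finally, put
$$\Gamma_l(\xi,\zeta)=\frac N{2dh}\mathbb E[\xi\zeta'1\{T\in I_l,|e|\le dh\}],\qquad R_l(\xi;\eta)=G_l(\xi;\eta)-\Gamma_l(\xi,W)\eta.$$
Hats denote the block 2 versions.

### Appendix A: Some Properties of Piecewise Polynomials

Since $\gamma\ge1$, the definitions give
$$\frac{J\log n}n\asymp a_n^2,\quad \frac{N\log n}n\asymp a_n^{3/2},\quad J\le\frac2{a_n},\quad a_n^{5/4}\le Cr_n,\quad \frac LN\le Ca_n^{1/4}.\tag{A.1}$$
They also give $L(L+\log p)\le Cn$ and $\sqrt{(L+\log p)\log p}\le Cnr_n^2$.

If $\phi$ is in the range of $\Pi$, then $\|\phi-\bar\phi\|\le C(L/N)\|\phi\|$. By duality, every $z\in L^2$ satisfies
$$\|\Pi(z-\bar z)\|\le Ca_n^{1/4}\|z\|.\tag{A.2}$$

If $\phi$ has boundedly many entries, all in $\mathcal H$, then $\|\phi-\Pi\phi\|\le Cr_n$. Since $\|\Pi z\|\|\phi\|\ge\langle z,\Pi\phi\rangle$,
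$$\langle z,\phi\rangle\ge c_1\|\phi\|^2\ \text{ and }\ \|z\|\le C\|\phi\|\quad\Longrightarrow\quad\|\Pi z\|\ge c_1\|\phi\|-Cr_n.\tag{A.3}$$

### Appendix B: Some Technical Lemmas

**Lemma 1.** *In either setting, with probability at least $1-C/n$:*

*(i) $|\delta|+|g|\le C\sigma$ everywhere, and the oscillation of $\delta$ on each bin is at most $Ca_n^{1/2}\sigma$;*

*(ii) on every cell, $J\int_{\mathcal J}g_U'\beta_U\ge c\|\delta\|_{\mathcal J}^2-Ca_n^2$.*

**Proof of Lemma 1.** In Setting C, read $(W,\theta)$ for $(X,\beta)$ and condition only on $(W,T)$. Since $X'\delta$ is bounded, the secant slope $f^*$ of $F$ between $X'\hat\theta$ and $X'\beta$ lies in $[c,M]$. We have $g(t)=f_T(t)\mathbb E(f^*XX'\mid T=t)\delta(t)$, so
$$g'\delta\ge c|\delta|^2,\qquad |g|\le C|\delta|.\tag{B.1}$$

Let $\beta^*$ be the Taylor polynomial of $\beta$ on $\mathcal J$. The remainder is bounded by $Ca_n$ and has Lipschitz constant $CJa_n$. Put $v=\beta_S^*-\hat\theta$. The derivative of the check loss at $\hat\theta$ in the feasible direction $v$ is nonnegative. Because $Y$ has a density, almost surely only boundedly many residuals in the cell vanish. Hence
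$$\sum_{i:\,T_i\in\mathcal J}X_{i,S}'v(T_i)\psi(e_i)\le C\sup_{\mathcal J}|v|.$$

The sets $\{Y\le X_S'\vartheta(T)\}$ form a VC class of bounded dimension. Apply the VC inequality within each cell and Bernstein's inequality to the cell counts. By (A.1) and the equivalence of norms on polynomials, all cells satisfy
$$J\int_{\mathcal J}g_S'v\le Ca_n\sup_{\mathcal J}|v|\le Ca_n(\|\delta\|_{\mathcal J}+a_n).$$
The same bound holds with $\delta_S=v+O(a_n)$ in place of $v$. With (B.1), this proves (ii).

The left side of (ii) is at most $C\|\delta\|_{\mathcal J}\|\beta_U\|_{\mathcal J}$, so $\|\delta\|_{\mathcal J}\le C\sigma$. The polynomial $\beta^*-\hat\theta$ therefore has supremum at most $C\sigma$ and Lipschitz constant at most $CJ\sigma$. Since $J/N\le Ca_n^{1/2}$, (i) follows. □

**Lemma 2.** *Consider at most $p^C$ pairs $(V,\vartheta)$ that do not depend on blocks 3 and 4, with $\mathbb E\{\exp(V^2/C)\mid T\}\le2$. With probability at least $1-C/n$, all of them satisfy*
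$$\big|\mathcal N(V;\vartheta)-\|\vartheta+\Pi g_V\|\big|\le Cr_n.$$

**Proof of Lemma 2.** We have $|\mathbf B(t)|^2\le CL$ and $L(L+\log p)\le Cn$. So for a unit vector $v$ and $x\le C(L+\log p)$, Bernstein's inequality gives $|v'(\mathbf v_i-\mathbb E\mathbf v_i)|\le C\sqrt{x/n}$ with probability at least $1-2\exp(-x)$. A net argument then gives $|\mathbf v_1-\mathbb E\mathbf v_1|\le C\sqrt{(L+\log p)/n}$.

Expand the inner product defining $\mathcal N$. Apply the first bound with $x\asymp\log p$ to the two linear terms and, given block 3, to the product term. With $y=\|\vartheta+\Pi g_V\|$, the inner product is within $C(yr_n+r_n^2)$ of $y^2$. The lemma follows. □

For a function $\xi$ of the covariates, let
$$\Delta_l(\xi)=\sup_\eta|\hat G_l(\xi;\eta)-G_l(\xi;\eta)|+h|\hat\Gamma_l(\xi,1)-\Gamma_l(\xi,1)|.$$

**Lemma 3.** *Fix weights $w_l\ge0$ and at most $p^C$ variables $\xi$, each either bounded or one of the $X_j$ in Setting C. Given block 1 in the event of Lemma 1, with probability at least $1-C/n$ all of them satisfy*
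$$\frac1N\sum_lw_l\Delta_l(\xi)^2\le Cr_n^2\Big(\frac1N\sum_lw_l+a_n\max_lw_l\Big).$$

**Proof of Lemma 3.** Only observations in the band $\{T\in I_l,|e|\le dh\}$ enter $\Delta_l$. This band has probability at most $Ca_n/N$, and in Setting C at least $ca_n/N$. So $\xi$ is sub-Gaussian given the band. By Bernstein's inequality, all band counts are at most $Cna_n/N$ and within $C\sqrt{na_n\log n/N}$ of their means.

Condition on the band memberships. The centred sum in each band is an empirical process over a VC class with sub-Gaussian envelope. Its supremum has sub-Gaussian norm at most $C$ times the square root of the count (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.14.5). Thus
$$\Delta_l(\xi)^2\le C\frac{Na_n}n(\zeta_l^2+\log n),$$
with independent $\zeta_l$ satisfying $\mathbb E\exp(\zeta_l^2)\le2$. By Jensen's and Markov's inequalities, $\sum w_l\zeta_l^2\le\sum w_l+x\max w_l$ with probability at least $1-\exp(-x)$. Take $x\asymp\log p$ and use (A.1). □

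The next lemma shows that the pilot error can hide the correlations of only a few covariates. It is the source of the exponent $\nu$.

**Lemma 4.** *Let $\xi=(\xi_j)$ be a function of the covariates and $T$, with $\mathbb E(\xi_j^2\mid T)\le C$ and $\lambda_{\max}\mathbb E(\xi\xi'\mid T)\le\Lambda$. Suppose the density is $\alpha$-Hölder on $\{|e|\le dh\}$. Then $\sup_\eta|R_l(\xi_j;\eta)|\le Ca_n^{1+\alpha}$. Moreover, for each $K\ge1$ there are $y_{jl}\ge0$ such that*
$$\sup_\eta|R_l(\xi_j;\eta)|\le y_{jl}+Cb_n(K),\qquad\sum_jy_{jl}^2\le C\Lambda Kb_n(K)^2.$$
*For $\alpha=0$, the same holds with $G_l$ in place of $R_l$.*

**Proof of Lemma 4.** If $|\zeta|\le x$, then $v_j=N\mathbb E[\xi_j\zeta1\{T\in I_l\}]$ satisfies
$$|v_j|\le Cx,\qquad\sum_jv_j^2\le C\Lambda x^2.\tag{B.2}$$
The second bound is the Cauchy-Schwarz inequality applied to unit linear combinations of the $\xi_j$.

Fix $l$ and write $R_j=R_l(\xi_j;\cdot)$. Let $\mathcal I_i$ be multilinear interpolation on the grid of mesh $2^{1-i}h$ in $[-h,h]^d$, and put $\mathcal I_{-1}=0$. We claim that $(R_j-\mathcal I_{i-1}R_j)(\eta)$ has the form $v_j$, with $\zeta$ not depending on $j$ and $x=C(2^{-i}h)^{1+\alpha}$.

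For $i=0$, $\zeta$ is the integral, over an interval of length at most $dh$, of the density minus its average on $\{|e|\le dh\}$. For $i\ge1$, interpolation reproduces linear functions. Hence $\zeta=F(y)-\sum_r\lambda_rF(y_r)$, with convex weights, $\sum_r\lambda_ry_r=y$ and $|y_r-y|\le C2^{-i}h$. In both cases the Hölder condition proves the claim. The case $i=0$ gives the first assertion.

Let $i_0=\lceil d^{-1}\log_2K\rceil$, and let $y_{jl}$ be the sum over $0\le i\le i_0$ of the maximum of $|R_j-\mathcal I_{i-1}R_j|$ on grid $i$. Since $\mathcal I_iR_j-\mathcal I_{i-1}R_j=\mathcal I_i(R_j-\mathcal I_{i-1}R_j)$, telescoping gives
$$\sup|R_j|\le y_{jl}+C(2^{-i_0}h)^{1+\alpha}\le y_{jl}+Cb_n(K).$$
Grid $i$ has at most $C2^{id}$ points. By (B.2) and Minkowski's inequality,
$$\Big(\sum_jy_{jl}^2\Big)^{1/2}\le C\sqrt\Lambda\,h^{1+\alpha}\sum_{i=0}^{i_0}2^{i(d/2-1-\alpha)}\le C\sqrt{\Lambda K}\,b_n(K).$$
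For $\alpha=0$, the claim holds equally for $G_l$, because the density is bounded. □

For the lower bounds, let $\epsilon_0=\min(\tau,1-\tau)/2$ and $\chi=\epsilon_0^{-1}(1_{[-2\epsilon_0,-\epsilon_0)}-1_{(\epsilon_0,2\epsilon_0]})$. For $|u|\le\epsilon_0$, let $P_u$ have density $1-u\chi$ on $[-\tau,1-\tau]$. Then
$$P_u(-\infty,y]=\tau+y-u\qquad(|y|\le\epsilon_0).\tag{B.3}$$
Let $D=\lceil\log n\rceil$, and let $B_D$ be the density of a sum of $D$ independent uniform variables on $[0,1]$. For $v\in\mathbb R^d$, let $\pi_v$ give mass $\prod_iB_D(\xi_i)$ to each $\xi\in v+\mathbb Z^d$.

**Lemma 5.** *Each $\pi_v$ is a probability on $[0,D]^d$. Let $u_1,\dots,u_m$ be linear functions of $\xi$ that satisfy $|u_i|\le\epsilon_0$ and $mu_i^2\le c\log n$ on this cube, for a small constant $c$. Then any two of the mixtures $\int\bigotimes_iP_{u_i(\xi)}\,d\pi_v(\xi)$ are within $Cn^{-2}$ in total variation.*

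**Proof of Lemma 5.** The Fourier transform of $B_D$ has zeros of order $D$ at the nonzero multiples of $2\pi$. So for $r<D$, the continuous periodic function $x\mapsto\sum_i(x+i)^rB_D(x+i)$ is constant. This is the classical polynomial reproduction property of B-splines. Hence all the $\pi_v$ have mass one and share their moments of degree less than $D$.

Expand the density $\prod_i\{1-u_i\chi(y_i)\}$. The products of the $\chi(y_i)$ over distinct subsets are orthogonal under $P_0^{\otimes m}$. Subsets of size less than $D$ cancel between the two mixtures. The squared $L^2$ distance is therefore at most
$$4\sum_{r\ge D}\binom mr\Big(\frac{c\log n}m\int\chi^2\Big)^r\le4\sum_{r\ge D}\Big(3c\int\chi^2\Big)^r\le Cn^{-4}.\qquad□$$

### Appendix C: Proofs of Theorems 2.1-2.2, 3.1 and 4.1

**Proof of Theorem 2.1.** We work on the events of Lemmas 1-3, with $C_0$ so large that $|\delta|\le h$.

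*Step 1. Bound the bias by an observable quantity.* For a variable $\xi$, put
$$z_\xi(t)=f_T(t)\,\mathbb E[\xi(1\{e\le W'\delta_S(T)\}-1\{e\le0\})\mid T=t].$$
Take $\xi=X_j-\hat m_{jl}'W$ on $I_l$. The equation defining $\theta$ gives $g_{V_j}=f_Tc_j+z_\xi$. By Lemma 1, $|z_\xi|\le Ca_n$, and its average on $I_l$ is $G_l(\xi;\bar\delta_{S,l})+O(a_n^{3/2})$. So (A.1), (A.2) and Lemma 3 give
$$\|\Pi z_\xi\|\le\big\|\sup_\eta|\hat G(\xi;\eta)|\big\|+Cr_n.\tag{C.1}$$
The first term on the right is $\|\hat B_j\|$. Lemma 2 and (A.3) now yield
$$u_j/M-Cr_n\le\hat u_j\le Mu_j+2\|\hat B_j\|+Cr_n.$$
This proves (i).

*Step 2. Count the large values of $\|\hat B_j\|$.* Put $m_{jl}=\Gamma_l(W,W)^{-1}\Gamma_l(W,\tilde X_j)$. The inverse is bounded by (C1) and (C4). By (B.2), $|m_{jl}|\le C$ and $\sum_j|m_{jl}|^2\le C\Lambda$. Also
$$G_l(\tilde X_j-m_{jl}'W;\eta)=R_l(\tilde X_j;\eta)-m_{jl}'R_l(W;\eta).$$

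For any $t_l\in I_l$, the vector $m_{jl}+\mu_j(t_l)$ is feasible in the definition of $\hat B_{jl}$. Replacing $\mu_j(T)$ by $\mu_j(t_l)$ costs $O(a_n/N)=O(r_n)$. By Lemmas 3 and 4, and since $Kb_n(K)^2\ge a_n^{2+2\alpha}$, there are $y_j\ge0$ with
$$\|\hat B_j\|\le y_j+C\{r_n+b_n(K)\},\qquad\sum_jy_j^2\le C(\Lambda+k)b_n(K)^2.$$
If $k\ge\Lambda$, at most $k$ of the $y_j$ exceed $Cb_n(K)$. If $k<\Lambda$, then $b_n(K)\asymp a_n^{1+\alpha}$, and the first assertion of Lemma 4 bounds every $\|\hat B_j\|$. This proves (ii). □

**Proof of Theorem 2.2.** Let $T$ be uniform and independent of the covariates. Let $\phi(t)=\exp\{-1/(t(1-t))\}$ on $(0,1)$, and zero elsewhere. Both $\phi$ and $\phi^{1+\alpha}$ are infinitely differentiable. Below, $c_1$ is a small constant.

*Step 1. The term $r_n$.* Let all nonconstant covariates be independent random signs. Under hypothesis $j$, draw independent signs $\varsigma_i$, put $b(t)=c_1r_n\sum_{i=0}^{L-1}\varsigma_i\phi(Lt-i)$, and let $Y\sim P_{X_jb(T)}$. By (B.3), $\theta=0$, $c_j=b$, and the other $c_{j'}$ vanish. The conditional quantile is $X_jb(T)$. Conditions (C1)-(C4) hold.

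Take $Y\sim P_0$ as the reference law. The likelihood ratio of the mixture has second moment at most
$$\{\cosh(Cc_1^2nr_n^2/L)\}^L\le\exp\big[Cc_1^2\min\{nr_n^2,\ n^2r_n^4/L\}\big]\le p^{\epsilon/2}.$$
A given set is successful for at most $k+1$ hypotheses. By the Cauchy-Schwarz inequality, the average success probability is at most $\{p^{\epsilon/2}(k+1)/p\}^{1/2}\to0$. Hence $\rho_n(k)\ge cr_n$.

*Step 2. A design with many decoys.* Let $Q\ge3$ be odd and $n_c\le J$. Take independent $w_1,\dots,w_d$, with $w_1$ uniform on $\{Q,\dots,2Q-1\}$ and the others uniform on $\{0,\dots,Q-1\}$. Put $W=w/w_1$. Given $w_1$, the entries $W_2,\dots,W_d$ are independent with variance at least $1/54$. So $\lambda_{\min}\mathbb E(WW')\ge c$, uniformly in $Q$.

Let $\mathcal V$ contain one member of each pair $\pm v$ of nonzero elements of $\mathbb Z_Q^d$. With independent random signs $\varsigma_1,\dots,\varsigma_{n_c}$, drawn afresh for each observation, define
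$$X_{q,v}=\varsigma_q\sin(2\pi v'w/Q),\qquad 1\le q\le n_c,\ v\in\mathcal V.$$
Since $w$ is uniform modulo $Q$, these variables are uncorrelated with variance $1/2$. They have mean zero given $W$. Repeat each of them $\lfloor\Lambda\rfloor$ times, and fill the remaining coordinates with independent signs. Then (C1) and (C2) hold.

*Step 3. The hypotheses.* Colour the cells with $n_c$ colours, each used at least $J/(2n_c)$ times. Put
$$\omega(t)=\frac{c_1a_n}D\sum_{i=0}^{J-1}\phi(Jt-i),\qquad H(t)=\frac1{8\pi}\Big(\frac{\omega(t)}Q\Big)^{1+\alpha}.$$
When $T$ is interior to a cell of colour $q$, let
$$\Phi_\pm(y)=y\pm H(T)\,\varsigma_q\sin\{2\pi w_1y/\omega(T)\}.$$
Since $w_1<2Q$, the derivatives $\Phi_\pm'$ lie in $[1/2,3/2]$ and are $\alpha$-Hölder with an absolute constant.

Under hypothesis $(q,v)$, draw one vector $\xi$ for each cell, independently. Use $\pi_{v/Q}$ on cells of colour $q$ and $\pi_0$ on the others. Set
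$$u=\omega(T)W'\xi,\qquad Y_0\sim P_u,\qquad Y=\Phi_-^{-1}(Y_0).$$
The phase at $u$ is $w_1u/\omega(T)=w'\xi$. Therefore
$$\Phi_\pm(u)=u\pm H(T)X_{q,v}1\{T\text{ has colour }q\}.\tag{C.2}$$
By (B.3), $\psi(Y-u)$ has conditional mean $H(T)X_{q,v}1\{T\text{ has colour }q\}$. Thus $\theta=\omega\xi$. The copies of $X_{q,v}$ have $c_j=H/2$ on cells of colour $q$ and $c_j=0$ elsewhere, and all other $c_j$ vanish. The nonzero signal is at least
$$c\,(a_n/\log n)^{1+\alpha}\,Q^{-(1+\alpha)}\,n_c^{-1/2}.\tag{C.3}$$

Condition (C3) holds for small $c_1$. Near $u$, the density of $Y$ given $(w,\varsigma,T)$ is $\Phi_-'$. Its bounds survive averaging over the unobserved variables, so (C4) holds.

*Step 4. The hypotheses cannot be told apart.* The map from $(w,\varsigma,T,Y_0)$ to the data is the same under every hypothesis. With probability tending to one, each cell holds at most $2n/J$ observations. Also $u^2n/J\le Cc_1^2\log n$ by (A.1). Apply Lemma 5 in each cell, given the values of $(w,\varsigma,T)$. The laws of the data under any two hypotheses are then within $o(1)$ in total variation, uniformly.

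A given set is successful for at most $1+k/\lfloor\Lambda\rfloor\le2K$ hypotheses. If $n_c|\mathcal V|\ge4K$, the average success probability is at most $1/2+o(1)$.

We may take either $n_c=1$ and $Q\asymp K^{1/d}$, or $Q=3$ and $n_c=\lceil4K\rceil$. Both choices use $O(k+\Lambda)=o(p)$ covariates. In (C.3) they give the factors $K^{-(1+\alpha)/d}$ and $K^{-1/2}$. The second choice is unavailable only if $4K>J$. In that case $a_nK^{-1/2}\le Cr_n$, and Step 1 suffices. □

**Proof of Theorem 3.1.** For (i), use the preceding proof with $d=s$ and $\Lambda=1$, count $W_2,\dots,W_s$ among the covariates, and take $Y=\Phi_+(Y_0)$ in Step 3. By (B.3) and (C.2), the conditional quantile is
$$\omega(T)W'\xi+H(T)1\{T\text{ has colour }q\}X_{q,v}.$$
This model satisfies (D1)-(D3), and the rest of the argument is unchanged.

For the upper bounds we use boundedly many rounds, each with four fresh blocks.

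*Step 1. Search a tree of supports.* Write $b_n^0$ for $b_n$ with $\alpha=0$ and $d=s$. Given $S\ni0$ with $|S|\le s$, define for $j\notin S$
$$\hat u_j^0=\mathcal N(X_j\psi(e))+\big\|\sup_\eta|\hat G(X_j;\eta)|\big\|.$$
Lemma 1 gives $\sum_j\|g_j\|^2\le C(a_n+x_S)^2$. By Lemmas 2-4, for each $k_1\ge1$, at most $k_1$ of these utilities exceed $C\{r_n+b_n^0(k_1)+x_S/\sqrt{k_1}\}$.

Call a cell good if $\|\beta_U\|_{\mathcal J}\le C_1a_n$. Choose $C_1$ large, and then $C_0$ so large that $|\delta|\le h$ on good cells. Put $g^*=g_U-z_{X_U}1_{\rm good}$.

On good cells, $g^*=g_{X_U\psi(Y-X_S'\beta_S(T))}$. The argument for (B.1) gives $\beta_U'g^*\ge c|\beta_U|^2$ and $|g^*|^2\le C|\beta_U|^2$ there. On the other cells, Lemma 1 gives the same inequalities after integration over the cell. So $\|\Pi g^*\|\ge cx_S-Cr_n$ by (A.3). The proof of (C.1) applies to $z_{X_j}1_{\rm good}$, and hence, if $U\neq\emptyset$,
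$$\max_{j\in U}\hat u_j^0\ge cx_S-Cr_n.$$
Thus there is a constant $k_0$ with the following property. If $k_1\ge k_0$ and $x_S>C\{r_n+b_n^0(k_1)\}$, the $k_1$ largest utilities include an active covariate.

Grow a tree of depth $s$ from the root $\{0\}$, with one round per level. The children of $S$ are the sets $S\cup\{j\}$ for these $k_1$ indices. The tree involves at most $sk_1^s$ covariates. Follow one path, adding an active covariate whenever possible. The lemmas are needed only along this path, and it reaches a set with $x_S\le C\{r_n+b_n^0(k_1)\}$. This proves (iii) for $k\ge sk_0^s$.

With $k_1=k_0$, the union of the tree is a set $S_0$ of bounded size with $x_{S_0}\le C(a_n+r_n)$. A new pilot on $S_0$ has $\|\delta\|\le C(a_n+r_n)$. Thresholding $\|\hat\theta_j\|$ gives $\rho_n^*(0)\le C(a_n+r_n)$. This completes (iii), and it proves (ii) if $\alpha=0$ or $r_n>a_n$. Assume from now on that $\alpha>0$ and $r_n\le a_n$.

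*Step 2. Expand the one-step estimators.* Let $S\ni0$ have bounded size and $x_S\le Ca_n$. Then $\|\sigma\|\le Ca_n$, and $\max\sigma\le a_n+\sqrt Jx_S\le Ca_n^{1/2}$. So the bands lie where (D3) applies, and $\Gamma_l=\Gamma_l(X,X)$ has spectrum in $[c,C]$.

Put $\eta_l=\bar\delta_{S,l}$ if this lies in $[-h,h]^d$, and $\eta_l=0$ otherwise. We claim that
$$\bar g_l=\Gamma_l\bar\delta_l+R_l(X;\eta_l)+\varepsilon_l,\qquad\|\varepsilon\|\le C(r_n+a_n^{\alpha/2}x_S).\tag{C.4}$$
Indeed, $\bar g_l=N\mathbb E[X1\{T\in I_l\}\{F(X'\hat\theta+X'\delta)-F(X'\hat\theta)\}]$. By (B.2), replacing $\delta$ by $\bar\delta_l$ costs at most $Ca_n^{1/2}\sigma_l$ in Euclidean norm. If $\eta_l=\bar\delta_{S,l}$, linearizing the remaining increment $X_U'\bar\beta_{U,l}$ costs at most $C\sigma_l^\alpha|\bar\beta_{U,l}|$. Otherwise $\|\beta_U\|_{\mathcal J}\ge a_n$ on the cell containing $I_l$, and linearizing the whole increment costs at most $C\sigma_l^{1+\alpha}\le C\sigma_l^\alpha\|\beta_U\|_{\mathcal J}$. This proves (C.4).

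For $A\supseteq S$ with $|A|\le|S|+2s+1$, let $\Theta_{lA}=(\Gamma_{l,AA})^{-1}$. Let $\hat\Theta_{lA}$ be the inverse of $\hat\Gamma_{l,AA}$ after clipping its eigenvalues to $[c,C]$. Its error in Frobenius norm is at most $Ca_n^{-1}\sum_{i,j\in A}\Delta_l(X_iX_j)$. Lemma 3 with $w_l=\sigma_l^2/a_n^2$ gives, for all such $A$,
$$\big\|\sigma\,|\hat\Theta_A-\Theta_A|\big\|\le Cr_n.\tag{C.5}$$

For $j\in A$, put $\hat u_{jA}=\mathcal N((\hat\Theta_AX_A)_j\psi(e);\hat\theta_j)$. This is defined because $J\le L$. By Lemmas 1 and 2, (A.2), (C.4) and (C.5),
$$\hat u_{jA}=\Big\|\Pi\Big\{\beta_j+\big(\Theta_A[\Gamma_{AA^c}\bar\beta_{A^c}+R(X_A;\eta)]\big)_j\Big\}\Big\|+O(r_n+a_n^{\alpha/2}x_S).\tag{C.6}$$

*Step 3. Select the strong covariates.* If $A\supseteq\mathcal M_*$, then (C.6) and Lemma 4 show that $\hat u_{jA}$ is within $C(r_n+a_n^{1+\alpha}+a_n^{\alpha/2}x_S)$ of $\|\beta_j\|$. The same is true of
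$$\min_{|A_1|\le s}\ \max_{|A_2|\le s}\ \hat u_{j,\,S\cup A_1\cup A_2\cup\{j\}},$$
as one sees by taking $A_1=\mathcal M_*$ for the upper bound and $A_2=\mathcal M_*$ for the lower bound.

Threshold these statistics at their error bound and keep the intercept. Starting from $S_0$, this gives $S_1\subseteq\mathcal M_*\cup\{0\}$ with $x_{S_1}\le C(r_n+a_n^{1+\alpha/2})$. A second round gives $S\subseteq\mathcal M_*\cup\{0\}$ with $x_S\le C(r_n+a_n^{1+\alpha})$. If $|S|=s+1$, all active covariates have been found and we stop.

*Step 4. Screen the weak covariates.* Now $|S|\le s$, so Lemma 4 applies with $d\le s$. In a last round, define for $j\notin S$
$$\hat u_j=\max_A\Big\{\hat u_{jA}+\big\|\sup_\eta|(\hat\Theta_A\hat R(X_A;\eta))_j|\big\|\Big\},$$
where $A\supseteq S\cup\{j\}$ and $|A|\le s+1$. By Lemma 3 and (C.5), removing the hats in the second term costs $O(r_n)$. Put $\epsilon_n=r_n+a_n^{1+3\alpha/2}$. For active $j$, taking $A=\mathcal M_*\cup\{0\}$ in (C.6) gives $\hat u_j\ge\|\beta_j\|-C\epsilon_n$.

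For inactive $j$, take $y_{il}$ from Lemma 4 with $K=k+1$, and put $\tilde y_{il}=y_{il}+\sum_{i'\in U}|\Gamma_{l,ii'}\bar\beta_{i',l}|$. Then
$$\sum_i\|\tilde y_i\|^2\le C(k+1)\{r_n+b_n(k+1)\}^2.$$
By (C.6),
$$\hat u_j\le C\{\epsilon_n+b_n(k+1)+\|y_j^*\|\},\qquad y_{jl}^*=\max_A\sum_{i\in A}|(\Theta_{lA})_{ji}|\,\tilde y_{il}.$$

It remains to control the maximum over $A$. Let $\Xi_l$ have entries $\Gamma_{l,ij}^2$. Its row and column sums are bounded, because $\Gamma_l$ has bounded norm. By the Cayley-Hamilton theorem, $\Theta_{lA}$ is a polynomial in $\Gamma_{l,AA}$ of degree at most $s$ with bounded coefficients. Hence
$$(\Theta_{lA})_{ji}^2\le C\sum_{r=0}^s(\Xi_l^r)_{ji},$$
and the right side does not depend on $A$. Summing over $j$ gives $\sum_j\|y_j^*\|^2\le C\sum_i\|\tilde y_i\|^2$.

So at most $k$ inactive indices have $\hat u_j>C\{\epsilon_n+b_n(k+1)\}$. Return $S\setminus\{0\}$ together with all indices above this threshold. This proves (ii). □

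**Proof of Theorem 4.1.** Replace each $Y>y_0$ by an independent uniform variable on $(y_0,y_0+1)$. The resulting law $P^*$ satisfies the same conditions and has the same signals. The modified response is available whenever $Z\ge\min(Y,y_0)$.

On half the sample, compute the Kaplan-Meier estimator $\hat S_Z$ of $S_Z(y)=P(Z>y)$. Bitouzé, Laurent and Massart (1999) show that, for a sample of size $m$,
$$P\Big\{\sqrt m\,\sup_yP(Y>y)\,|\hat S_Z(y)-S_Z(y)|>x\Big\}\le2.5\exp(-2x^2+Cx).$$
So with probability at least $0.99$, the error on $(-\infty,y_0]$ is at most $Cn^{-1/2}$.

In the other half, keep each available observation with probability $\min[1,\{2M\hat S_Z(\min(Y,y_0))\}^{-1}]$. With probability tending to one, the number kept is of order $n$. Given $\hat S_Z$, the kept observations are independent, with density $1+O(n^{-1/2})$ relative to $P^*$. For small $c$, the first $\lfloor cn\rfloor$ of them are therefore within $0.01$ in total variation of a sample from $P^*$. Apply the procedure of Theorem 2.1 or Theorem 3.1 to them. □

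## Bibliography

Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association*, **111**, 1266-1277.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association*, **114**, 749-758.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, **89**, 1012-1016.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Annales de l'Institut Henri Poincaré B*, **35**, 735-763.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, **11**, 2321-2357.

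Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, **19**, 760-777.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B*, **70**, 849-911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. *Journal of the American Statistical Association*, **109**, 1270-1284.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics*, **41**, 342-369.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221-253.

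Liu, J., Li, R. and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh-dimensional covariates. *Journal of the American Statistical Association*, **109**, 266-274.

Ma, S., Li, R. and Tsai, C.-L. (2017). Variable screening via quantile partial correlation. *Journal of the American Statistical Association*, **112**, 650-663.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Xia, X., Li, J. and Fu, B. (2019). Conditional quantile correlation learning for ultrahigh dimensional varying coefficient models and its application in survival analysis. *Statistica Sinica*, **29**, 645-669.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
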